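\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BV}{{\rm BV}^{(2)}(\R)}
\newcommand{\TV}{{\rm TV}^{(2)}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\sch}{{\rm sc}}
\newcommand{\dint}{\,{\rm d}}
\newcommand{\Top}{\mathsf{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Sharp Knot Counts for Slope-Constrained Nonlinearities\\ Under General Linear Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the learning of pointwise nonlinearities under slope constraints and second-order total-variation regularization. Unser, Goujon, and Ducotterd proved that, for one function observed through $M$ point samples, this problem is solved by a linear spline with at most $M-2$ knots. We extend their representer theorem to any number of functions observed through general linear measurements. For every measurement operator, we determine the exact number of knots needed in the worst case: it is the largest number of sign changes in a space of kernels attached to the operator. The upper bound holds for arbitrary losses and for a large class of nonconvex regularizers. We then characterize the operators for which the slope constraints can be absorbed into the fitted values. Finally, for a layer of $Q\le M$ activations fitted to $M$ random inputs with independent coordinates, we show that the count is of order $M\sqrt Q$, up to a factor $\sqrt{\log Q}$. The earlier theorem gives $Q(M-2)$.
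\end{abstract}

\section{Introduction}

Neural networks and many iterative reconstruction algorithms alternate between linear maps and scalar nonlinearities. When the nonlinearities are learned, their slopes often have to stay in a prescribed interval so that the system remains stable, monotone, or invertible. One also wants them to have few parameters. A penalty on the second-order total variation $\TV(f)=\|f''\|_{\mathcal M}$ serves the second purpose, because it leads to linear splines with adaptive knots.

Without slope constraints, the theory is mature. Fisher and Jerome \cite{FJ} and Mammen and van de Geer \cite{MG} established the existence of spline solutions. Unser, Fageot, and Ward \cite{UFW} showed that $M-2$ knots suffice for any $M$ weak*-continuous measurements that identify affine functions, and abstract versions are given in \cite{Boyer,BC}. For point samples, the whole solution set is known \cite{Debarre}.

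With slope constraints, the representer theorems that we know of rest on point samples \cite{ADU,Ducotterd,UGD}. The most general one is due to Unser, Goujon, and Ducotterd \cite[Theorem 2]{UGD}. It concerns a strictly convex loss in $f(x_1),\dots,f(x_M)$ under the constraint $s_{\min}\le f'\le s_{\max}$, and it makes two assertions. First, the solution set is nonempty, convex, and weak*-compact, and its extreme points are splines with at most $M-1$ linear regions. Second, this set is also the solution set of an interpolation problem without slope constraints (\emph{absorption}). The knot count is deduced from absorption. The theorem does not cover blurred samples or expansion coefficients. When several activations contribute to the same outputs, it can only be applied to each of them separately.

In this paper, we treat $Q$ functions coupled by $M$ linear measurements with integrable kernels. To each measurement operator we attach an \emph{oscillation number} $Z$, which equals $M-2$ for point samples of one function. We obtain the following results.
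\begin{enumerate}
\item Every tuple of functions can be replaced by a tuple of splines with the same measurements, at most $Z$ knots in total, no larger slope range, and no larger total variation (Theorem \ref{Theo:Reduction}). This yields a representer theorem that needs no convexity.
\item For every operator, $Z$ is exactly the number of knots needed in the worst case by the constrained problem (Theorem \ref{Theo:Main}). The extreme solutions have finitely many knots even when $Z=\infty$.
\item For one function, absorption holds if and only if the measurements amount to averages of the slope over disjoint intervals (Theorem \ref{Theo:Absorption}). This recovers the theorem of \cite{UGD} and marks the limit of its method of proof.
\item For an additive layer on a random design with $2\le Q\le M$, the number $Z$ lies between constant multiples of $M\sqrt Q$ and $M\sqrt{Q\log Q}$ when $M$ is large (Theorem \ref{Theo:Layer}).
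\end{enumerate}

Several of our tools have a history. For Chebyshev systems, the Markov--Krein theory \cite{KS,KN} produces step functions with prescribed moments under a range constraint alone or a monotonicity constraint alone; see also \cite{RSV}. We borrow Gaussian smoothing from that theory. The combination of reparametrizations with a topological argument goes back to Gluck's converse of the four-vertex theorem and was applied to Chebyshev systems by Tabachnikov \cite{Tab}. That optimal jumps lie at zeros of an adjoint function is familiar in optimal control \cite{CKK,MW}. The step that we add is an extremal choice among monotone reparametrizations, which controls the range, the variation, and the number of jumps together.

Section \ref{Sec:Prelim} introduces an order between functions and defines $Z$. We prove the reduction to splines in Section \ref{Sec:Reduction}, and the representer and absorption theorems in Section \ref{Sec:Main}. Section \ref{Sec:Layer} is devoted to layers of activations. One probabilistic estimate is deferred to the appendix.

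\section{Mathematical Preliminaries}
\label{Sec:Prelim}

The space $\BV$ consists of the functions whose distributional second derivative is a finite measure. Such a function is Lipschitz-continuous. We write $f'$ for the right-continuous version of its derivative, so that $\TV(f)$ is the variation $\Var(f')$. On bounded subsets of $\BV$, the weak* topology is that of locally uniform convergence. Indeed, closed balls are weak*-compact and equi-Lipschitz, and point evaluations are weak*-continuous \cite[Theorem 1]{Unser19}.

We work with tuples $f=(f_1,\dots,f_Q)$, for which $\TV$ and $\Var$ are summed over the components. A tuple is a \emph{spline} if its components are continuous and piecewise-linear with finitely many knots. Knots, linear regions, and jumps are always counted over all components. We set $\langle v,u\rangle=\sum_q\int_\R v_qu_q$.

Two compactness facts will be used. The first is Helly's theorem: a sequence of functions with uniformly bounded values and variations has a pointwise convergent subsequence, and the variation is lower-semicontinuous along it. The second is that a uniformly bounded sequence of step tuples with at most $K$ jumps has a subsequence that converges a.e.\ to another such tuple. To see this, let the values converge in $\R$ and the jump locations in $[-\infty,\infty]$.

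\subsection{Slope Paths}

Let $f\in\BV$, $T=\TV(f)$, and $\varphi_f(x)=|f''|\big((-\infty,x]\big)$. Since $|f'(x)-f'(y)|\le|\varphi_f(x)-\varphi_f(y)|$, we can write $f'=\gamma_f\circ\varphi_f$, where $\gamma_f$ is 1-Lipschitz on the range of $\varphi_f$. We extend $\gamma_f$ by continuity to the closure of this range, which contains $0$ and $T$, and then affinely across the gaps. The resulting 1-Lipschitz function $\gamma_f:[0,T]\to\R$ is the \emph{slope path} of $f$.

\begin{definition}
We write $g\preceq f$ if $g$ is Lipschitz-continuous and $g'=\gamma_f\circ\varphi$ a.e.\ for some nondecreasing $\varphi:\R\to[0,T]$. For tuples, the relation is componentwise. A functional $R:\BV^Q\to\R\cup\{+\infty\}$ is \emph{order-preserving} if $g\preceq f$ implies $R(g)\le R(f)$.
\end{definition}

Thus, $g$ uses some of the slopes through which $f$ passes, in the same order.

\begin{proposition}
\label{Prop:Order}
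Let $f\in\BV$ and $g\preceq f$. Then $g\in\BV$, and
\begin{enumerate}
\item $\inf f'\le g'\le\sup f'$;
\item $\Var(h\circ g')\le\Var(h\circ f')$ for every continuous monotone function $h$ on $[\inf f',\sup f']$; in particular, $\TV(g)\le\TV(f)$;
\item if $f$ is convex or concave, then so is $g$.
\end{enumerate}
\end{proposition}
\begin{proof}
Extension by continuity and monotone filling of gaps change neither the infimum, the supremum, nor the variation of a function, and they preserve monotonicity. Hence, $\gamma_f$ shares these features with $f'$, and $h\circ\gamma_f$ shares them with $h\circ f'$. Composition with a nondecreasing $\varphi$, followed by passage to right limits, cannot enlarge the closed range or the variation, and it also preserves monotonicity.
\end{proof}

The order-preserving functionals therefore include $\TV(f_q)$, the Lipschitz constant of $f_q$, and $\Var(\log f_q')$ (set to $+\infty$ unless $\inf f_q'>0$). They include the barrier functionals of convexity constraints and of one- or two-sided slope constraints. They also include all nondecreasing functions of these, such as the nonconvex penalty $\sum_q\TV(f_q)^{1/2}$.

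\subsection{Measurement Operators and Their Oscillation Number}

A \emph{measurement operator} is a map of the form
\begin{equation}
\label{Eq:nu}
\nu(f)=\mathbf Af(0)+\sum_{q=1}^Q\int_\R \mathbf k_q(x)f_q'(x)\dint x\in\R^M,
\end{equation}
with $\mathbf A\in\R^{M\times Q}$ and $\mathbf k_q\in L_1(\R;\R^M)$. By Fubini's theorem, this covers integration of the $f_q$ against arbitrary finite signed measures with a finite first moment. The \emph{kernel space} of $\nu$ is
$$\cV=\big\{(\mathbf c^\Top\mathbf k_1,\dots,\mathbf c^\Top\mathbf k_Q):\mathbf A^\Top\mathbf c=\mathbf 0\big\},\qquad n=\dim\cV\le M-{\rm rank}\,\mathbf A.$$
If $v\in\cV$ comes from the vector $\mathbf c$, then
\begin{equation}
\label{Eq:Pairing}
\langle v,f'\rangle=\mathbf c^\Top\nu(f).
\end{equation}
The range of $\mathbf A$ is $(\ker\mathbf A^\Top)^\perp$. Therefore, for every bounded measurable tuple $u$,
\begin{equation}
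\label{Eq:Lift}
\big(\exists g:\ g'=u\text{ a.e.},\ \nu(g)=\nu(f)\big)\quad\Leftrightarrow\quad\langle v,u-f'\rangle=0\ \text{ for all }v\in\cV.
\end{equation}
Constant tuples in $\ker\mathbf A$ affect neither the measurements nor the slopes. We remove them by working in
$$\cX=\{f\in\BV^Q: f(0)\perp\ker\mathbf A\}.$$
When $u$ has bounded variation, the tuple $g$ in \eqref{Eq:Lift} can be taken in $\cX$.

\begin{definition}
For $w\in L_1(\R)$, let $\sch(w)$ be the least $K$ such that $\R$ splits into $K+1$ intervals, on each of which $w\ge0$ a.e.\ or $w\le0$ a.e. We set $\sch(w)=\infty$ if there is no such $K$. The \emph{oscillation number} of $\nu$ is
$$Z=\sup_{v\in\cV}\ \sum_{q=1}^Q\sch(v_q).$$
\end{definition}

The functional $\sch$ is lower-semicontinuous on $L_1(\R)$. This follows by passing to a subsequence that converges a.e.\ and has convergent division points and a fixed sign pattern.

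Here are three examples with $Q=1$. We denote by $G_\epsilon$ the centered Gaussian density of variance $\epsilon$, and by $H_d$ the Hermite polynomials that are orthogonal with respect to $G_1$.
\begin{enumerate}
\item For samples at $x_1<\dots<x_M$ with $M\ge2$, we have $\cX=\BV$. The space $\cV$ consists of the functions that are constant on each $(x_m,x_{m+1})$ and vanish outside $[x_1,x_M]$. Hence, $n=M-1$ and $Z=M-2$.
\item For $d\ge1$, the $d$th Hermite coefficient is $\int fH_dG_1=\int f'H_{d-1}G_1$. If the coefficients $d=0,\dots,M-1$ are measured, then $\cV=\{pG_1:\deg p\le M-2\}$, and again $Z=M-2$.
\item If only the $d$th coefficient is measured, with $d\ge 1$, then $M=1$ and $Z=d-1$.
\end{enumerate}

We shall need the classic variation-diminishing property of the Gaussian, whose short proof we recall.

\begin{lemma}
\label{Lem:Gauss}
If $w\in L_1(\R)$ is nonzero, then $G_\epsilon*w$ has at most $\sch(w)$ real zeros.
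\end{lemma}
\begin{proof}
Up to a positive factor and a dilation, $G_\epsilon*w$ is $F(t)=\int e^{ty}\omega(y)\dint y$ with $\omega=wG_\epsilon$. We use induction on $\sch(\omega)$ over all nonzero $\omega$ for which $e^{ty}\omega$ is integrable for every $t$. If $\sch(\omega)=0$, then $F$ has no zero. Otherwise, let $\tau$ be a division point of a minimal partition. The function $(y-\tau)\omega(y)$ has fewer sign changes than $\omega$, and its transform is $e^{\tau t}(e^{-\tau t}F)'$. Rolle's theorem completes the induction.
\end{proof}

\section{Reduction to Linear Splines}
\label{Sec:Reduction}

Our first theorem involves no optimization problem. The spline that it provides serves all losses and all order-preserving regularizers at once.

\begin{theorem}
\label{Theo:Reduction}
Let $\nu$ be a measurement operator with $Z<\infty$. For every $f\in\BV^Q$, there is a spline $g$ with at most $Z$ knots such that
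$$\nu(g)=\nu(f)\quad\text{and}\quad g\preceq f.$$
Consequently, for an arbitrary $E:\R^M\to\R\cup\{+\infty\}$ and an order-preserving $R$, the functional $E(\nu(f))+R(f)$ has the same infimum over $\BV^Q$ as over the splines with at most $Z$ knots. If the infimum is attained, then such a spline attains it.
\end{theorem}

The idea is to keep smoothed versions of the measurements fixed while using as short an initial portion of the slope paths as possible. A tuple with too many knots has enough freedom to compensate for a further shortening.

\begin{proof}
Only the first assertion needs a proof. Let $\gamma_q:[0,T_q]\to\R$ be the slope path of $f_q$. Let $\Phi$ be the set of tuples of nondecreasing maps $\varphi_q:\R\to[0,T_q]$, and put $u^\varphi=(\gamma_q\circ\varphi_q)_q$. We fix $\epsilon>0$ and write $\tilde v=(G_\epsilon*v_q)_q$ for $v\in\cV$. Each $\tilde v_q$ is integrable, bounded, and Lipschitz-continuous.

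\emph{Step 1: An extremal reparametrization.} The set
$$\Phi_\epsilon=\{\varphi\in\Phi:\langle\tilde v,u^\varphi-f'\rangle=0\text{ for all }v\in\cV\}$$
contains $(\varphi_{f_q})_q$ and is closed under pointwise convergence of sequences. The functional $\sum_q\sup\varphi_q$ is lower-semicontinuous for this convergence. By Helly's theorem, it has a minimizer $\varphi\in\Phi_\epsilon$. We set $t_q=\sup\varphi_q$ and $u=u^\varphi$. The distributional derivative $\mu_q$ of $u_q$ is a finite measure, which vanishes if $t_q=0$.

\emph{Step 2: Location of the knots.} We claim that, for every nonempty set $J\subseteq\{q:t_q>0\}$, there is $v\in\cV$ such that
\begin{equation}
\label{Eq:Claim}
(v_q)_{q\in J}\ne0\quad\text{and}\quad\tilde v_q=0\text{ on }{\rm supp}\,\mu_q\text{ for all }q\in J.
\end{equation}
Suppose that this fails for some $J$. Choose $v^1,\dots,v^d\in\cV$ whose restrictions to $J$ form a basis of $\{(v_q)_{q\in J}:v\in\cV\}$. Since $\tilde v_q$ is continuous, the measure $\tilde v_q\mu_q$ is zero only if $\tilde v_q$ vanishes on ${\rm supp}\,\mu_q$. The $d$ tuples of measures $(\tilde v^i_q\mu_q)_{q\in J}$ are therefore linearly independent. Hence, there are smooth, compactly supported functions $\xi^j_q$ with
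\begin{equation}
\label{Eq:Dual}
\sum_{q\in J}\int\tilde v_q^i\,\xi_q^j\dint\mu_q=\begin{cases}1,&i=j\\0,&i\ne j.\end{cases}
\end{equation}
For small $\theta\in\R^d$, the map $\psi_q^\theta={\rm Id}+\sum_j\theta_j\xi_q^j$ is an increasing diffeomorphism of $\R$. Its inverse $\chi_q^\theta$ satisfies
\begin{equation}
\label{Eq:Inverse}
y-\chi_q^\theta(y)=\sum_j\theta_j\xi_q^j(y)+O(\|\theta\|^2)\quad\text{uniformly in }y.
\end{equation}
For $0\le\delta<\min_{q\in J}t_q$, we define $\varphi^{\theta,\delta}\in\Phi$ and $P_\delta(\theta)\in\R^d$ by
$$\varphi_q^{\theta,\delta}=\begin{cases}\min(\varphi_q\circ\psi_q^\theta,\ t_q-\delta),&q\in J\\ \varphi_q,&q\notin J,\end{cases}\qquad P_\delta(\theta)=\big(\langle\tilde v^i,u^{\varphi^{\theta,\delta}}-u\rangle\big)_{i=1}^d.$$
The map $P_\delta$ is continuous by dominated convergence, because $\varphi_q$ has at most countably many discontinuities. As $\gamma_q$ is 1-Lipschitz, we have $\|P_\delta(\theta)-P_0(\theta)\|\le C\delta$ with $C$ independent of $\theta$.

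Outside a countable set, $u_q(x)$ equals $\mu_q((-\infty,x])$ plus a constant. Fubini's theorem, \eqref{Eq:Inverse}, and \eqref{Eq:Dual} thus give
$$[P_0(\theta)]_i=\sum_{q\in J}\int\Big(\int_{\chi_q^\theta(y)}^y\tilde v_q^i(x)\dint x\Big)\dint\mu_q(y)=\theta_i+O(\|\theta\|^2).$$
Choose a small $r>0$ such that $\|P_0(\theta)-\theta\|\le r/2$ for $\|\theta\|\le r$, and then a small $\delta>0$ with $C\delta\le r/2$. The map $\theta\mapsto\theta-P_\delta(\theta)$ sends the closed ball of radius $r$ into itself. Brouwer's theorem provides $\theta$ with $P_\delta(\theta)=0$. (If $d=0$, then $\psi^\theta_q={\rm Id}$ and there is nothing to solve.) It follows that $\varphi^{\theta,\delta}\in\Phi_\epsilon$, while $\sum_q\sup\varphi_q^{\theta,\delta}<\sum_qt_q$. This contradiction proves \eqref{Eq:Claim}.

\emph{Step 3: Counting.} Start with $J_1=\{q:t_q>0\}$. As long as $J_j$ is nonempty, let $w^j\in\cV$ satisfy \eqref{Eq:Claim} for $J_j$ and set $J_{j+1}=\{q\in J_j:w_q^j=0\}$. These sets decrease strictly, so the process stops. For $q\in J_j\setminus J_{j+1}$, Lemma \ref{Lem:Gauss} shows that ${\rm supp}\,\mu_q$ has at most $\sch(w_q^j)$ points.

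Now let $w=\sum_j\eta^jw^j\in\cV$ with $\eta>0$. For $q\in J_j\setminus J_{j+1}$, we have $w^i_q=0$ for $i<j$, so that $\eta^{-j}w_q\to w_q^j$ in $L_1(\R)$ as $\eta\to0$. By lower semicontinuity, $\sch(w_q)\ge\sch(w_q^j)$ for small $\eta$. Hence,
$$\sum_q\#\,{\rm supp}\,\mu_q\le\sum_q\sch(w_q)\le Z,$$
and $u$ agrees a.e.\ with a step tuple that has at most $Z$ jumps.

\emph{Step 4: Removal of the smoothing.} Let $\epsilon\to0$ along a sequence for which the minimizers of Step 1 converge pointwise to some $\varphi^*\in\Phi$. Then $u^{\varphi^*}$ agrees a.e.\ with a step tuple with at most $Z$ jumps. Since $G_\epsilon*v_q\to v_q$ in $L_1(\R)$ and the $\gamma_q$ are bounded, we get $\langle v,u^{\varphi^*}-f'\rangle=0$ for all $v\in\cV$. The required spline is given by \eqref{Eq:Lift}.
\end{proof}

\section{Representer Theorem for General Measurements}
\label{Sec:Main}

\subsection{Solution Set and Exact Knot Count}

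We now return to the convex problem of \cite{UGD}, with the point samples replaced by an operator of the form \eqref{Eq:nu}.

\begin{theorem}
\label{Theo:Main}
Suppose that we are given
\begin{itemize}
\item a measurement operator $\nu$ with a kernel space of dimension $n$ and oscillation number $Z\le\infty$;
\item a loss $E:\R^M\to\R$ that is strictly convex and coercive;
\item a weight $\lambda>0$ and real slope bounds $s_{\min}<s_{\max}$.
\end{itemize}
Define
\begin{equation}
\label{Eq:Problem}
S=\arg\min_{f\in\cX}\Big(E\big(\nu(f)\big)+\lambda\TV(f)\Big)\quad\text{s.t.}\quad s_{\min}\le f_q'\le s_{\max}\ \text{ for all }q.
\end{equation}
Then, the following statements hold.
\begin{enumerate}
\item The set $S$ is nonempty, convex, and weak*-compact. Its members share the same fitted vector $\mathbf z=\nu(f)$ and the same value $T=\TV(f)$.
\item Each extreme point of $S$ is a spline. At most $n$ of its linear regions have a slope in $(s_{\min},s_{\max})$, and it has at most $2n+T/(s_{\max}-s_{\min})$ knots.
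\item If $Z<\infty$, then $S$ contains a spline with at most $Z$ knots.
\item The number $Z$ is optimal for every $\nu$ and all slope bounds. Specifically, for each integer $1\le K\le Z$, there are a nonempty open set $Y\subset\R^M$ and $\lambda_0>0$ with this property: if $E=\|\cdot-\mathbf y\|^2$ with $\mathbf y\in Y$ and $\lambda\le\lambda_0$, then every spline in $S$ has at least $K$ knots.
\end{enumerate}
\end{theorem}

By the third example of Section \ref{Sec:Prelim}, a single measurement can force arbitrarily many knots. No bound in terms of $M$ alone, such as that of \cite{UFW}, survives the slope constraints.

\begin{proof}
We call a tuple in $\cX$ \emph{feasible} if it satisfies the slope bounds.

\emph{Item 1.} Feasible tuples exist, for instance linear ones. Along a feasible sequence of bounded cost, $\nu(f)$, $\TV(f)$, and the derivatives are bounded. By \eqref{Eq:nu}, so is $\mathbf Af(0)$, and hence $f(0)$. Helly's theorem gives a subsequence along which $f(0)$ converges and $f'$ converges pointwise. The functions then converge locally uniformly to a feasible limit, the measurements converge, and $\TV$ is lower-semicontinuous. This proves that $S$ is nonempty and compact. It is convex because the problem is convex. The strict convexity of $E$ forces $\nu$ to be constant on $S$, and then $\TV$ is constant too.

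\emph{Item 2.} Let $f$ be an extreme point and $u=f'$. We use the following observation twice.
\begin{quote}
$(*)$ Let $w$ be a right-continuous tuple of bounded variation with $\langle v,w\rangle=0$ for all $v\in\cV$. If $u\pm w$ satisfy the slope bounds and $\Var(u+w)+\Var(u-w)\le2T$, then $w=0$.
\end{quote}
Indeed, \eqref{Eq:Lift} gives $g\in\cX$ with $g'=w$ and $\nu(g)=\mathbf 0$. Both $f\pm g$ are feasible and have the fitted vector $\mathbf z$, so that $\TV(f\pm g)\ge T$. Equality must hold in both cases. Thus $f\pm g\in S$, and $g=0$.

Suppose that some $u_q$ takes $n+1$ distinct values in $(s_{\min},s_{\max})$. Center tent functions $h_0,\dots,h_n$ at these values, with disjoint supports inside that interval. Since $\dim\cV=n$, some nontrivial combination $h$ of them satisfies $\int v_q\,(h\circ u_q)=0$ for all $v\in\cV$. We scale $h$ to be 1-Lipschitz, and let $w$ have $w_q=h\circ u_q\neq0$ as its only nonzero component. The maps ${\rm Id}\pm h$ are nondecreasing and fix $s_{\min}$ and $s_{\max}$, so that $u\pm w$ satisfy the slope bounds. The increments between any two points satisfy $|\Delta w_q|\le|\Delta u_q|$, whence
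$$|\Delta(u_q+w_q)|+|\Delta(u_q-w_q)|=2|\Delta u_q|.$$
Summation over common refinements of partitions gives the inequality in $(*)$, a contradiction. Each $u_q$ therefore takes finitely many values. As it is right-continuous and of bounded variation, it is a step function with finitely many jumps.

Call a linear region \emph{free} if its slope lies in $(s_{\min},s_{\max})$. If there were more than $n$ free regions, then a nonzero combination $w$ of their indicator functions would annihilate $\cV$. After scaling $w$ down, $u\pm w$ satisfy the slope bounds and have jumps at the same places and of the same signs as $u$. Then $\Var(u+w)+\Var(u-w)=2T$, which contradicts $(*)$. Finally, at most $2n$ knots are adjacent to a free region, and every other knot contributes $s_{\max}-s_{\min}$ to $T$.

\emph{Item 3.} Apply Theorem \ref{Theo:Reduction} to a member of $S$, and add a constant tuple from $\ker\mathbf A$ to bring the result into $\cX$. By Proposition \ref{Prop:Order}, this spline belongs to $S$.

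\emph{Item 4.} Choose $v\in\cV$ with $\sum_q\sch(v_q)\ge K$, scaled so that $\|\mathbf c\|=1$ in \eqref{Eq:Pairing}. Let $\beta$ be the maximum of $\langle v,u\rangle$ over the measurable tuples with values in $[s_{\min},s_{\max}]$. A maximizer has $u_q=s_{\max}$ a.e.\ on $\{v_q>0\}$ and $u_q=s_{\min}$ a.e.\ on $\{v_q<0\}$. Thus, $v_q$ cannot take both signs, on sets of positive measure, in an interval where $u_q$ is constant. A maximizing step tuple must therefore have at least $K$ jumps. By compactness, the maximum over such step tuples with fewer than $K$ jumps equals $\beta-4\eta$ for some $\eta>0$.

Step functions are dense in $L_1(|v_q|\dint x)$, and they can be clipped to the slope bounds. Hence, there is a feasible spline $g$ with $\langle v,g'\rangle>\beta-\eta$. Let $Y$ be the open ball of radius $\eta$ about $\nu(g)$, and take $\lambda_0>0$ with $\lambda_0\TV(g)\le3\eta^2$. For $\mathbf y\in Y$, $\lambda\le\lambda_0$, and $f\in S$, comparison with $g$ gives $\|\nu(f)-\mathbf y\|<2\eta$. Then $\|\nu(f)-\nu(g)\|<3\eta$, and \eqref{Eq:Pairing} yields $\langle v,f'\rangle>\beta-4\eta$. So $f$ is not a spline with fewer than $K$ knots.
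\end{proof}

\subsection{Absorption of the Slope Constraints}

For one function, we compare $S$ with the solution set of the interpolation problem
$$S_0(\mathbf z)=\arg\min_{f\in\cX}\TV(f)\quad\text{s.t.}\quad\nu(f)=\mathbf z.$$
We say that $v_1,\dots,v_k\in\cV$ form a \emph{chain} if $\R$ splits into consecutive intervals $I_1,\dots,I_k$ such that each $v_i$ is nonnegative, has integral one, and vanishes a.e.\ outside $I_i$. The members of a chain are linearly independent.

\begin{theorem}
\label{Theo:Absorption}
Let $Q=1$ and $n\ge1$. The following statements are equivalent.
\begin{enumerate}
\item For all $E$, $\lambda$, $s_{\min}$, and $s_{\max}$ as in Theorem \ref{Theo:Main}, we have $S=S_0(\mathbf z)$, where $\mathbf z$ is the fitted vector.
\item The space $\cV$ is spanned by a chain.
\end{enumerate}
When they hold, every extreme point of $S$ has at most $n$ linear regions.
\end{theorem}

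For $M\ge2$ point samples, the normalized indicators of the intervals $(x_m,x_{m+1})$ form a spanning chain with $n=M-1$. Theorems \ref{Theo:Main} and \ref{Theo:Absorption} thus contain \cite[Theorem 2]{UGD}. For the first $M\ge3$ Hermite coefficients, absorption fails, and yet $M-2$ knots suffice.

We shall use a theorem of Jones and Karlovitz \cite{JK}. Let $\mathcal W$ be a $d$-dimensional space of continuous functions on a compact interval, none of which has more than $d-1$ sign changes. Then every continuous $P$ has a best uniform approximation $h\in\mathcal W$ such that $P-h$ takes the values $\pm\|P-h\|_\infty$ with alternating signs at $d+1$ points. The conclusion is trivial when $\mathcal W=\{0\}$.

\begin{proof}
$2\Rightarrow1$: Let $v_1,\dots,v_n$ be a spanning chain. By \eqref{Eq:Pairing}, the averages $m_i=\langle v_i,g'\rangle$ are the same for all $g$ with $\nu(g)=\mathbf z$. They lie in $[s_{\min},s_{\max}]$, as one sees by taking $g\in S$. By \eqref{Eq:Lift}, the step function with value $m_i$ on $I_i$ is the derivative of one such $g$. Its variation is $T_0=\sum_i|m_{i+1}-m_i|$.

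Now let $g\in\cX$ be any function with $\nu(g)=\mathbf z$. The path $\gamma_g$ maps $[\inf_{I_i}\varphi_g,\sup_{I_i}\varphi_g]$ onto a compact interval that contains $g'(I_i)$, and hence $m_i$. So there are $t_1\le\dots\le t_n$ with $\gamma_g(t_i)=m_i$. Since $\gamma_g$ is 1-Lipschitz on $[0,\TV(g)]$, we obtain $\TV(g)\ge T_0$. If $g'$ takes a value outside $[\min m_i,\max m_i]$, then insertion of the corresponding parameter among the $t_i$ makes the inequality strict. Therefore, $S_0(\mathbf z)$ is nonempty and all its members are feasible. As $S$ consists of the feasible interpolants of $\mathbf z$ with the least $\TV$, the two sets coincide.

When $S=S_0(\mathbf z)$, observation $(*)$ holds without the condition on the slope bounds. The argument for free regions then applies to all regions, which proves the last assertion.

$1\Rightarrow2$: Call an interval $I$ of positive length \emph{minimal} if its indicator function $u$ has the least variation among all functions with the same pairings against $\cV$. We first show that every minimal interval supports a nonzero, nonnegative member of $\cV$.

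Equip $\cV$ with the $L_1$-norm. It suffices to show that $\langle\cdot,u\rangle$ has norm one on $\cV$, since the norm is attained and $\int_Iv=\|v\|_{L_1}=1$ forces $v$ to be of the required kind. Suppose instead that the norm is less than some $s<1$. The functionals $\langle\cdot,w\rangle$, with $w$ of bounded variation and $|w|\le s$, form a convex set whose support function is $s\|v\|_{L_1}$. Since $\cV$ is finite-dimensional, this set contains the open ball of radius $s$ in the dual of $\cV$.

Take $f\in\cX$ with $f'=u$ a.e., and put $\mathbf z=\nu(f)$. By \eqref{Eq:Pairing} and \eqref{Eq:Lift}, the convex function
$$\Psi(\boldsymbol\zeta)=\inf\{\TV(g):g\in\cX,\ \nu(g)=\boldsymbol\zeta,\ |g'|\le s\}$$
is finite on a neighborhood of $\mathbf z$ in $\nu(\cX)$. It therefore has a subgradient $\mathbf b$ at $\mathbf z$. For $E(\boldsymbol\zeta)=\|\boldsymbol\zeta-\mathbf z-\mathbf b/2\|^2$, we find that
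$$E(\boldsymbol\zeta)+\Psi(\boldsymbol\zeta)\ge E(\mathbf z)+\Psi(\mathbf z)+\|\boldsymbol\zeta-\mathbf z\|^2.$$
Hence, $\mathbf z$ is the fitted vector of \eqref{Eq:Problem} for this loss, $\lambda=1$, and the slope bounds $\pm s$. But $f$ belongs to $S_0(\mathbf z)$ and is not feasible, which contradicts Statement 1.

The interval $\R$ is minimal, so chains exist. Let $v_1,\dots,v_k$ be a longest one, and suppose that $k<n$. Choose $w\in\cV$ outside its span. By subtracting a multiple of $v_1$, we may assume that $\int w=0$. Put $P(x)=\int_{-\infty}^xw$ and
$$\mathcal W=\Big\{x\mapsto\int_{-\infty}^x\sum_ia_iv_i\ :\ \sum_ia_i=0\Big\}.$$
These functions are continuous on the compact interval $[-\infty,\infty]$ and vanish at both ends. The space $\mathcal W$ has dimension $k-1$. Its members are monotone on each $I_i$, so their sign changes are those of their values at the $k-1$ division points. The Jones--Karlovitz theorem thus applies. As $P\notin\mathcal W$, it gives a function $p=(P-h)/\|P-h\|_\infty$ that alternates between $1$ and $-1$ at real points $\tau_1<\dots<\tau_k$.

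We have $p'\in\cV$, and integration by parts gives $|\langle p',u\rangle|\le\Var(u)$ for every $u$ of bounded variation. Equality holds for the indicator of each of the $k+1$ intervals into which the $\tau_i$ divide $\R$. These intervals are therefore minimal, and they support a chain of length $k+1$. This contradiction shows that $k=n$.
\end{proof}

\section{Knot Count for a Layer of Activations}
\label{Sec:Layer}

Consider $Q$ trainable activations whose outputs are summed. On $M$ inputs, this layer gives the measurements
\begin{equation}
\label{Eq:Layer}
[\nu(f)]_m=\sum_{q=1}^Qf_q(x_{m,q}),\qquad m=1,\dots,M.
\end{equation}
This is an additive model. It also describes the last hidden layer of a scalar network with fixed weights, since nonzero output weights only rescale the kernels. We assume that $x_{1,q},\dots,x_{M,q}$ are distinct for each $q$.

Without slope constraints, $M$ knots suffice for the whole layer \cite{Boyer,BC}. With them, the theorem of \cite{UGD}, applied to each activation, gives $Q(M-2)$ knots. By Theorem \ref{Theo:Main}, the exact worst-case count is $Z$, which we now estimate.

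Let $\sigma_q$ be the permutation that sorts the inputs of $f_q$ in increasing order. For $\mathbf c$ in the hyperplane $\mathbb H=\{\mathbf c\in\R^M:\sum_mc_m=0\}$, put
$$p_{q,i}(\mathbf c)=c_{\sigma_q(1)}+\dots+c_{\sigma_q(i)},\qquad p_{q,0}=p_{q,M}=0.$$
The associated kernel is $v_q(x)=\sum_{m:\,x_{m,q}>x}c_m$. It equals $-p_{q,i}(\mathbf c)$ between the $i$th and $(i+1)$th sorted inputs. Thus, $Z$ is the largest total number of sign changes of the $Q$ sequences $(p_{q,i}(\mathbf c))_i$ over $\mathbf c\in\mathbb H$. It equals $Q(M-2)$ when all the permutations agree, but it is of smaller order for independent ones.

\begin{theorem}
\label{Theo:Layer}
The oscillation number of \eqref{Eq:Layer} satisfies the following bounds.
\begin{enumerate}
\item For every choice of inputs, $Z\ge(M-10)\sqrt Q/(4\pi)$.
\item Let $2\le Q\le M$. Let the $x_{m,q}$ be independent, with atomless distributions that depend only on $q$. Then, with probability at least $1-e^{-M}$,
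$$Z\le200\,M\sqrt{Q\log Q}.$$
\end{enumerate}
\end{theorem}

The event in Item 2 depends only on the inputs. On that event, the knot bound holds simultaneously for all responses, losses, slope bounds, and order-preserving regularizers. The constants have not been optimized. The proof of Item 2 follows the pattern of Clarkson and Shor \cite{CS}, in which a configuration is described by a few defining constraints.

\begin{proof}
\emph{Item 1.} We may assume that $M>10$. We draw $\mathbf c$ at random so that most of its entries are of order one while its partial sums are at most of order $\sqrt Q$. Let $\kappa=1/(2Q)$ and
$$F(\mathbf c)=\|\mathbf c\|^2+\kappa^2\sum_{q,i}p_{q,i}(\mathbf c)^2,$$
and let $\mathbf c$ be Gaussian on $\mathbb H$ with density proportional to $e^{-F/2}$. The variance of a linear form $\ell$ is then $\max_{\mathbb H\setminus\{0\}}\ell^2/F$. Since $p_{q,0}=p_{q,M}=0$, the Cauchy--Schwarz inequality gives
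$$2p_{q,i}^2\le\sum_{j=1}^M|p_{q,j}^2-p_{q,j-1}^2|\le2\|\mathbf c\|\Big(\sum_jp_{q,j}^2\Big)^{1/2}\le F(\mathbf c)/\kappa.$$
Hence, $\mathbb E\,p_{q,i}^2\le Q$. Likewise, $F\ge\|\cdot\|^2$ implies that $\mathbf D=\mathbf I-\mathbb E\,\mathbf c\mathbf c^\Top$ is positive semidefinite. From $\mathbb E\,F=M-1$, we deduce that
$${\rm tr}\,\mathbf D=1+\kappa^2\sum_{q,i}\mathbb E\,p_{q,i}^2\le1+M/4.$$

Fix $q$. For $1\le i\le M-2$, let $\alpha_i\in[0,\pi]$ be the angle between the nonzero random variables $p_{q,i}$ and $p_{q,i+1}$ in $L_2$. As they are centered and jointly Gaussian, they have opposite signs with probability $\alpha_i/\pi$.

For $2\le i\le M-2$, write $m=\sigma_q(i)$ and $m'=\sigma_q(i+1)$. Choose $a^2+b^2=1$ such that $X=ac_m+bc_{m'}$ is orthogonal to $p_{q,i}$. Then $X$ is the projection of $-ap_{q,i-1}+bp_{q,i+1}$ onto the orthogonal complement of $p_{q,i}$. Since $\|X\|_{L_2}\le1$, it follows that
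$$1-D_{mm}-D_{m'm'}\le\|X\|_{L_2}^2\le\|X\|_{L_2}\le\sqrt Q\,(\alpha_{i-1}+\alpha_i).$$
Summation over $i$ gives $2\sqrt Q\sum_i\alpha_i\ge M-3-2\,{\rm tr}\,\mathbf D\ge(M-10)/2$. The expected total number of sign changes over all $q$ is thus at least $(M-10)\sqrt Q/(4\pi)$.

\emph{Item 2.} The permutations $\sigma_q$ are independent and uniform. We call a step of a real sequence a \emph{crossing} if exactly one of its two end values is positive. Let $N(\mathbf c)$ be the total number of crossings of the $Q$ sequences $(p_{q,i}(\mathbf c))_{i=0}^M$.

A \emph{label} is a set $B$ of at most $M$ triples $(q,i,s)$ with $1\le q\le Q$, $1\le i<M$, and $s=\pm1$. The number of labels is at most $\sum_{j\le M}\binom{2QM}{j}\le(2eQ)^M$. Let $\mathbf c_B$ be the least-norm solution in $\mathbb H$ of the equations $p_{q,i}(\mathbf c)=s$, $(q,i,s)\in B$. We set $\mathbf c_B=\mathbf 0$ if there is no solution. We claim that
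\begin{equation}
\label{Eq:Labels}
Z\le\max_BN(\mathbf c_B).
\end{equation}
To see this, take a vector that attains $Z$. After a small perturbation, which loses no sign change, all its partial sums with $1\le i<M$ have nonzero signs $s_{q,i}$. The polyhedron $\{\mathbf c\in\mathbb H:s_{q,i}p_{q,i}(\mathbf c)\ge1\text{ for all such }q,i\}$ is then nonempty, and $N\ge Z$ on it. Its point of least norm is a linear combination of the normals, within $\mathbb H$, of the active constraints. That point is therefore the least-norm solution of the active equations, and at most $M-1$ of these are independent. This proves \eqref{Eq:Labels}.

Fix a label $B$ and let $L=\lceil Q/\log Q\rceil$. Cut the list $\sigma_q(1),\dots,\sigma_q(M)$ after each multiple of $L$, and after each position $i$ for which $(q,i,\pm1)\in B$. Over all $q$, this produces at most
$$M+Q+QM/L\le M(2+\log Q)$$
blocks, each of length at most $L$. Condition on the set of entries of every block. This determines $\mathbf c_B$ and the partial sums at all cuts, while the orders within the blocks remain independent and uniform. Lemma \ref{Lem:Crossings} in the appendix therefore gives
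$$\mathbb E\,(1+\eta)^{N(\mathbf c_B)}\le2^{M(2+\log Q)},\qquad\eta=\frac1{16\sqrt L}.$$
We sum over the labels and apply Markov's inequality. With probability at least $1-e^{-M}$,
$$Z\log(1+\eta)\le M\big(1+\log(2eQ)+(2+\log Q)\log2\big)\le8M\log Q.$$
The result follows from $1/\log(1+\eta)\le1+1/\eta\le17\sqrt L$ and $L\le2Q/\log Q$.
\end{proof}

\section{Conclusion}

We have extended the representer theorem for slope-constrained $\TV$ minimization from point samples of one function to general linear measurements of several functions. The number of knots needed in the worst case is exactly the oscillation number of the operator. The same upper bound holds for nonconvex losses and order-preserving regularizers whenever a minimizer exists. Absorption of the constraints, by contrast, is confined to averages of the slope over disjoint intervals.

Two limitations should be kept in mind. The bound $Z$ applies to a suitably chosen solution, whereas arbitrary extreme points are covered by Item 2 of Theorem \ref{Theo:Main}. For random layers, our estimates of $Z$ differ by a factor of order $\sqrt{\log Q}$, and we do not know whether it can be removed.

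\appendix
\section*{Appendix: Crossings of a Randomly Ordered Sum}

For independent, identically distributed steps, square-root bounds on the expected number of sign changes are known \cite{EH,SW}. We need a version for random orderings. It rests on Erd\H os' form of the Littlewood--Offord lemma \cite{Erdos}: if $b_1,\dots,b_k\ge\beta>0$, then the sum of a uniformly random subset of the $b_j$ falls in a given half-open interval of length $\beta$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le(k+1)^{-1/2}$. The passage from the mean to an exponential moment is Khas'minskii's classic argument.

\begin{lemma}
\label{Lem:Crossings}
A walk starts at an arbitrary real value and takes the steps $a_1,\dots,a_\ell\in\R$ in uniformly random order, where $1\le\ell\le L$. Its number $N$ of crossings satisfies $\mathbb E\,(1+\eta)^N\le2$ for $\eta=1/(16\sqrt L)$.
\end{lemma}
\begin{proof}
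Upward and downward crossings alternate, so it is enough to count one kind. Suppose that at most half of the steps are positive, and count upward crossings. Otherwise, at most half are negative, and the same argument applies to downward crossings. Number the positive steps $a_1\ge a_2\ge\dots$, and pair each of them with its own nonpositive step $a_{j'}$.

Generate the order by assigning independent uniform times in $(0,1)$ to the steps, and condition on the time $t$ of the positive step $a_r$. This step is a crossing exactly when the preceding position lies in $(-a_r,0]$. Call a pair $(j,j')$ with $j<r$ \emph{split} if exactly one of its two times is less than $t$. The number $k$ of split pairs is binomial with parameters $r-1$ and $\rho=2t(1-t)$.

Condition further on which pairs are split and on which of the other steps precede $t$. The preceding position is then a constant plus a uniformly random subset sum of $k$ numbers $a_j-a_{j'}\ge a_r$. Given $t$, the probability of a crossing is thus at most
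$$\mathbb E\,(k+1)^{-1/2}\le\big(\mathbb E\,(k+1)^{-1}\big)^{1/2}\le(r\rho)^{-1/2}.$$
Integration over $t$ gives $\pi/\sqrt{2r}$, and the sum over $r\le\ell/2$ is at most $\pi\sqrt\ell$. Hence, $\mathbb E\,N\le1+2\pi\sqrt\ell\le8\sqrt L$.

Given any initial part of the walk, the rest is a walk of the same type, so its expected number of crossings is also at most $8\sqrt L$. Conditioning at the next-to-last member of each $j$-tuple of crossings yields $\mathbb E\binom Nj\le8\sqrt L\;\mathbb E\binom N{j-1}$. Therefore,
$$\mathbb E\,(1+\eta)^N=\sum_{j\ge0}\eta^j\,\mathbb E\binom Nj\le\sum_{j\ge0}2^{-j}=2.$$
\end{proof}

\end{document}
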